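# Deciding Calmness of Linear Bilevel and Pricing Problems: Exact Criteria and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which optimistic linear bilevel and pricing problems have a solution-set mapping that is calm under right-hand side perturbations, and how hard it is to recognize them. Throughout, the unperturbed problem is feasible and its shared-constraint set is bounded. A pricing problem without coupling constraints is calm if and only if its optimistic and pessimistic values agree. A linear bilevel problem that stays feasible under all small perturbations is calm if and only if making its upper-level inequalities strict does not change its infimum. In both cases, one explicit perturbation direction is the worst, and deciding calmness is $\Delta_2^p$-complete. For general linear bilevel problems, deciding calmness is $\Pi_2^p$-complete, hence harder than solving the problem unless the polynomial hierarchy collapses. If only two given right-hand sides are perturbed, this holds already with one leader variable and one coupling constraint. Without coupling constraints, calmness is known to hold, but we show that its modulus is $\Pi_2^p$-hard to approximate.

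*Key words and phrases.* Bilevel optimization, Pricing problems, Calmness, Coupling constraints, Polynomial hierarchy.

## 1. Introduction

Bilevel problems are solved with inexact data and with feasibility tolerances. A computed solution is therefore only meaningful if small errors in the constraints cannot move it far from the exact solutions. Beck et al. (2023) show how badly this can fail for nonlinear problems. Lefebvre et al. (2026) study the question for optimistic linear bilevel problems

$$
\begin{aligned}
\min_{x,y}\quad & c^\top x+d^\top y\\
\text{s.t.}\quad & Ax+By\ge a-\varepsilon^u,\\
& y\in T_{\varepsilon^l}(x):=\arg\min_{y'}\{e^\top y' : Cx+Dy'\ge b-\varepsilon^l\},
\end{aligned}\tag{1}
$$

and for optimistic pricing problems

$$
\begin{aligned}
\min_{x,y_1,y_2}\quad & -x^\top y_1\\
\text{s.t.}\quad & Ax\ge a-\varepsilon^u,\\
& y\in T_{\varepsilon^l}(x):=\arg\min_{y'}\{(c+x)^\top y_1'+d^\top y_2' : Dy'\ge b-\varepsilon^l\}.
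\end{aligned}\tag{2}
$$

Here, $\varepsilon=(\varepsilon^u,\varepsilon^l)\in\mathbb R^{m+\ell}$ is the perturbation, and $\mathcal S(\varepsilon)$ denotes the solution set. Given a cone $K$ of admissible perturbations, we call a problem *$K$-calm* if there are $\kappa,\eta>0$ with

$$
\operatorname{dist}(z,\mathcal S(0))\le\kappa\|\varepsilon\|\quad\text{for all }\varepsilon\in K\text{ with }\|\varepsilon\|\le\eta\text{ and all }z\in\mathcal S(\varepsilon).\tag{3}
$$

For $K=\mathbb R^{m+\ell}$, we simply say *calm*. We always assume that the unperturbed problem is feasible and has a bounded shared-constraint set.

Lefebvre et al. (2026) prove (3) for Problem (1) if $B=0$ or if only upper-level relaxations are allowed, and for Problem (2) if $\varepsilon^u\ge0$. For the other sign patterns, they give counterexamples. This settles which *classes* are always calm. It does not say whether a *given instance* from one of the other classes is calm, nor how large $\kappa$ is. Both must be known before a computed solution can be trusted, and they are the subject of this paper.

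Our first contribution concerns Problem (1); see Table 1. Call it *stably feasible* if it is feasible for all small $\varepsilon$. For such problems, we determine the worst jump of the optimal value and obtain an exact criterion for calmness. Upper-level restrictions, lower-level relaxations, and arbitrary perturbations all lead to the same notion of calmness, and a single direction decides it.

For lower-level restrictions, or without stable feasibility, deciding calmness is $\Pi_2^p$-complete. Linear bilevel optimization itself belongs to NP (Buchheim 2023). Thus, unless the polynomial hierarchy collapses, calmness cannot be decided in polynomial time even with an oracle that solves linear bilevel or mixed-integer linear problems exactly. The same obstacle applies to estimating $\kappa$ for $B=0$.

**Table 1.** Deciding $K$-calmness of Problem (1). Entries marked $*$ are due to Lefebvre et al. (2026).

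| Coupling constraints | Perturbations | All instances | Stably feasible instances |
|---|---|---|---|
| no | arbitrary | calm$^*$, modulus $\Pi_2^p$-hard (Thm. 1) | the same |
| yes | $\varepsilon^u\ge0,\ \varepsilon^l=0$ | calm$^*$ | calm$^*$ |
| yes | arbitrary | $\Pi_2^p$-complete (Thm. 4) | $\Delta_2^p$-complete (Thm. 3) |
| yes | $\varepsilon^u\le0,\ \varepsilon^l=0$ | $\Pi_2^p$-complete (Thm. 4) | $\Delta_2^p$-complete (Thm. 3) |
| yes | $\varepsilon^u=0,\ \varepsilon^l\ge0$ | $\Pi_2^p$-complete (Thm. 4) | $\Delta_2^p$-complete (Thm. 3) |
| yes | $\varepsilon^u=0,\ \varepsilon^l\le0$ | $\Pi_2^p$-complete (Thm. 4) | the same |
| yes | one given row | $\Delta_2^p$-complete (Thm. 5) | the same |
| yes | two given rows | $\Pi_2^p$-complete (Thm. 5) | the same |

Our second contribution concerns Problem (2); see Table 2. Here, stable feasibility is not needed. The worst jump of the optimal value is exactly the gap between the optimistic and the pessimistic value, and it is attained by scaling up the set of admissible prices. In particular, a pricing problem that admits zero prices is calm under all perturbations.

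**Table 2.** Deciding $K$-calmness of Problem (2).

| Perturbations | Criterion | Complexity |
|---|---|---|
| $\varepsilon^u\ge0$ | always calm$^*$ | trivial |
| $\varepsilon^u\le0,\ \varepsilon^l=0$ | one explicit direction decides (Thm. 7) | $\Delta_2^p$-complete (Thm. 7) |
| arbitrary | optimistic value = pessimistic value (Thm. 6) | $\Delta_2^p$-complete (Thm. 7) |

Let us relate these results to the literature. Klatte (2025) shows that upper semicontinuity of the optimal value implies upper Lipschitz continuity of the solution set for quadratic objectives and polyhedral feasible-set mappings. This is the main implication of Lemma 1 below. Sugishita and Carvalho (2026) prove Lipschitz continuity of the feasible set and the value of (1) without coupling constraints. They also classify the complexity of feasibility, attainment, and value computation. Kleinert et al. (2020) prove hardness of verifying big-$M$ constants, and Buchheim et al. (2021) show that uncertainty in the follower's objective can raise the complexity of a bilevel problem by one level. We are not aware of an earlier complexity classification for calmness of (1) or (2).

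We also use several known ideas. Modeling binary choices by a follower is classical (Jeroslow 1985; Hansen et al. 1992), and Sugishita and Carvalho (2025) encode many such choices in one leader variable. Our encoding uses iterated tent maps, as in Telgarsky (2016). Stability conditions based on strictly feasible points go back to Evans and Gould (1970). The discounting argument in Theorem 6 is attributed to Nisan in algorithmic pricing; see Chawla et al. (2007).

Section 2 contains the preliminaries and the complexity upper bounds. Sections 3 and 4 treat linear bilevel problems without and with coupling constraints. Section 5 is about pricing problems, and Section 6 concludes.

## 2. Preliminaries

We write $z=(x,y)$ and denote the upper- and lower-level objectives by $F$ and $f$. The shared-constraint set $P_\varepsilon$ consists of the points satisfying the inequalities of both levels. The bilevel-feasible set is $\mathcal F_\varepsilon$, the optimal value is $v(\varepsilon)\in\mathbb R\cup\{\infty\}$, and $\mathcal E:=\{\varepsilon:\mathcal F_\varepsilon\neq\emptyset\}$. Stable feasibility means $0\in\operatorname{int}\mathcal E$. Unless indicated otherwise, $\|\cdot\|$ is the maximum norm. We use the cones

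$$
K^u_-:=\mathbb R^m_{\le0}\times\{0\},\qquad K^l_+:=\{0\}\times\mathbb R^\ell_{\ge0},\qquad K^l_-:=\{0\}\times\mathbb R^\ell_{\le0}.
$$

**Standing Assumption.** *The set $P_0$ is bounded and $\mathcal F_0\ne\emptyset$.*

Complexity statements refer to rational instances satisfying this assumption and to polynomial-time many-one reductions. Recall that $\Delta_2^p=\mathrm P^{\mathrm{NP}}$ and $\Pi_2^p=\mathrm{coNP}^{\mathrm{NP}}$. We identify true and false with $1$ and $-1$. In the following two problems, $\phi$ is a formula in conjunctive normal form with four, not necessarily distinct, literals per clause.

- **QSAT.** Given a satisfiable $\phi$, decide the sentence $Q$ that reads $\forall u\in\{\pm1\}^n\ \exists w\in\{\pm1\}^{n'}:\phi(u,w)$.
- **LEXSAT.** Given $\phi$ and a variable $k$ that is true in some satisfying assignment, decide whether it is true in the lexicographically largest one.

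QSAT is $\Pi_2^p$-complete: take the three-literal version (Stockmeyer 1976) and add one new universal variable to all clauses.

LEXSAT is $\Delta_2^p$-complete. Krentel (1988) proves this for the last variable $u_n$ of a general formula $\phi_0$. To obtain our form, admit the all-false assignment in $\phi_0$ and pass to $(u_0\wedge\phi_0)\vee(\neg u_0\wedge u_n)$ with a new first variable $u_0$. Then convert to conjunctive normal form, placing the auxiliary variables last.

We now decompose $\mathcal F_\varepsilon$, for both (1) and (2). For $I\subseteq[\ell]$, let $P^I_\varepsilon$ be the set of $z\in P_\varepsilon$ such that the lower-level rows in $I$ are active and $\nabla_yf(z)$ is a nonnegative combination of the rows of $D$ indexed by $I$. By linear programming duality, $\mathcal F_\varepsilon=\bigcup_IP_\varepsilon^I$.

The graph of $\varepsilon\mapsto P_\varepsilon^I$ and its domain $\mathcal E_I$ are polyhedra. In particular, $\varepsilon\mapsto\mathcal F_\varepsilon$ has a closed graph. By Hoffman (1952), the sets $P_\varepsilon$ are uniformly bounded for bounded $\varepsilon$, and $v_I(\varepsilon):=\min\{F(z):z\in P^I_\varepsilon\}$ is continuous on $\mathcal E_I$.

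Let $\mathcal I:=\{I:0\in\mathcal E_I\}$. For $I\in\mathcal I$, let $K_I$ be the cone generated by $\mathcal E_I$, which coincides with $\mathcal E_I$ near zero. For all small $\varepsilon$, we have

$$
v(\varepsilon)=\min\{v_I(\varepsilon):I\in\mathcal I,\ \varepsilon\in K_I\}.\tag{4}
$$

Hence, $v$ is lower semicontinuous at $0$, and every direction $h$ has a limit value

$$
v^+(h):=\lim_{t\downarrow0}v(th)=\min\{v_I(0):I\in\mathcal I,\ h\in K_I\}\in[v(0),\infty].\tag{5}
$$

**Lemma 1.** *For Problem (1) or (2) and a cone $K\ni0$, the following are equivalent.*

(a) *The problem is $K$-calm.*

(b) *$\mathcal S$ is outer semicontinuous at $0$ relative to $K$.*

(c) *$\limsup v(\varepsilon)\le v(0)$ as $\varepsilon\to0$ in $\mathcal E\cap K$.*

(d) *$v^+(h)\in\{v(0),\infty\}$ for all $h\in K$.*

*Proof.* Since $\mathcal S(0)$ is closed, (a) implies (b). Uniform boundedness shows that (b) implies (c), and (c) clearly implies (d). Under (d), by (4) and (5), every small $\varepsilon\in\mathcal E\cap K$ lies in some $K_I$ with $v_I(0)=v(0)$. Continuity of $v_I$ then gives (c).

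It remains to derive (a) from (c); cf. Klatte (2025). Let $\Sigma_I(\varepsilon)$ be the set of KKT points of the linear or quadratic function $F$ on the polyhedron $P^I_\varepsilon$. The graph of $\Sigma_I$ is a finite union of polyhedra. By Robinson (1981), there is a $\kappa$ such that, for small $\varepsilon$, each point of $\Sigma_I(\varepsilon)$ is within $\kappa\|\varepsilon\|$ of $\Sigma_I(0)$.

Moreover, $F$ takes only finitely many values on $\Sigma_I(0)$. Indeed, two KKT points with the same active set satisfy

$$
F(z')-F(z)=\tfrac12(\nabla F(z)+\nabla F(z'))^\top(z'-z)=0.
$$

Now let $\varepsilon\in K$ be small and $z\in\mathcal S(\varepsilon)$. Then $z\in\Sigma_I(\varepsilon)$ for some $I$, so there is a $z'\in\Sigma_I(0)\subseteq\mathcal F_0$ with $\|z-z'\|\le\kappa\|\varepsilon\|$. By (c), $v(0)\le F(z')\le v(0)+o(1)$. Finiteness forces $F(z')=v(0)$ for small $\varepsilon$. □

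By Lemma 1, all our criteria and completeness results also apply to outer semicontinuity.

**Lemma 2.** (a) *For Problem (1) or (2) and rational $h$, the value $v^+(h)$ can be computed in polynomial time with an NP oracle. This includes $v(0)=v^+(0)$.*

(b) *For Problem (1) and a cone $K$ given by rational linear inequalities, deciding $K$-calmness is in $\Pi_2^p$.*

*Proof.* With the lower-level multipliers as additional variables, the conditions $I\in\mathcal I$, $z\in P^I_0$, and $h\in K_I$ can be tested by linear programming. For the last one, test whether $P^I_{th}\ne\emptyset$ for some $t>0$.

(a) Either $F$ is linear, or $F$ is bilinear and $P_0^I$ is the product of a polytope in $x$ and a polytope in $y$. In both cases, $v_I(0)$ is attained at a vertex of $P_0^I$, which has polynomial encoding length. By (5), the question whether $v^+(h)\le\gamma$ is therefore in NP, and a finite $v^+(h)$ has polynomial encoding length. Binary search and continued-fraction rounding determine it.

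(b) By Farkas' lemma and Cramer's rule, each $K_I$ is described by homogeneous inequalities that each have polynomial encoding length. Suppose that $h$ violates Lemma 1(d). Then $h\in K\cap K_I$ for some $I\in\mathcal I$, and $h$ violates one inequality of every $K_{I'}$ with $v_{I'}(0)=v(0)$. After scaling, all these violations are at least $1$. The resulting linear system has a solution of polynomial encoding length, regardless of its number of rows (Schrijver 1986, Theorem 10.2).

Thus, $K$-calmness is equivalent to the following statement: for all $I,J\in\mathcal I$ and all $h\in K\cap K_I$ of polynomial encoding length, there is an $I'\in\mathcal I$ with $h\in K_{I'}$ and $v_{I'}(0)\le v_J(0)$. This is a $\Pi_2^p$ statement. □

## 3. Linear Bilevel Problems without Coupling Constraints

Let $B=0$, so that Problem (1) is calm. Its *calmness modulus* is the infimum of all $\kappa$ for which (3) holds with $K=\mathbb R^{m+\ell}$ and some $\eta>0$. To show that it is hard to estimate, we encode the universal variables of QSAT in the ratio of two perturbations, and the existential ones in a single leader variable.

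A *circuit* has real inputs $g_1=\alpha_1$, $g_2=\alpha_2$, and $x$, as well as gates $g_3,\dots,g_s$. Each gate is the maximum of two rational affine functions of the inputs and of earlier gates. Circuits can thus form sums, absolute values, maxima, and minima. We write $\tau:=|\alpha_1|+|\alpha_2|$.

**Lemma 3.** *From a QSAT sentence $Q$, one can construct in polynomial time a circuit for a function $\psi(\alpha,x)$ that only depends on $|\alpha_1|$, $|\alpha_2|$, and $x$, and that has the following properties.*

(a) *$\psi(0,0)=0$ and $\psi(\alpha,x)\ge\max\{0,|x|-\tau\}$.*

(b) *If $Q$ is true, then for every $\alpha$ there is an $x$ with $\psi(\alpha,x)=0$.*

(c) *If $Q$ is false, then there is an $\bar\alpha\ge0$ with $\bar\alpha_1+\bar\alpha_2=1$ such that $\psi(t\bar\alpha,x)\ge t/3$ for all $t\ge0$ and all $x$.*

*Proof.* Set $U_1:=|\alpha_1|-|\alpha_2|$, $W_1:=x$, and

$$
U_{i+1}:=2\tau-3|U_i|,\qquad W_{j+1}:=2\tau-3|W_j|.
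$$

The map $\xi\mapsto2\tau-3|\xi|$ sends each of $[\tau/3,\tau]$ and $[-\tau,-\tau/3]$ onto $[-\tau,\tau]$. By backward induction, for every finite sign sequence $\sigma$ there is an orbit $\xi_1,\xi_2,\dots$ with

$$
\xi_1\in[-\tau,\tau]\quad\text{and}\quad\sigma_i\xi_i\ge\tau/3\ \text{ for all }i.\tag{6}
$$

Give the literals $u_i$, $\neg u_i$, $w_j$, $\neg w_j$ the values $U_i$, $-U_i$, $W_j-\tau/3$, $-W_j-\tau/3$. The value of a clause is the largest value of its literals. Let $V$ be the smallest clause value, and define

$$
\psi:=\max\{0,\ |x|-\tau,\ -V\}.
$$

Then (a) is clear.

For (b), choose $u$ with $u_iU_i\ge0$ for all $i$, and then $w$ such that $\phi(u,w)$ holds. By (6), there is an $x\in[-\tau,\tau]$ with $w_jW_j\ge\tau/3$ for all $j$. All true literals have nonnegative values, so $\psi=0$.

For (c), fix a $u$ for which $\phi(u,\cdot)$ is unsatisfiable. Apply (6) with $\tau=1$ and $\sigma=u$, and let $\bar\alpha:=(1+\xi_1,1-\xi_1)/2$. At $\alpha=t\bar\alpha$, homogeneity gives $u_iU_i\ge t/3$. Given any $x$, choose $w$ with $w_jW_j\ge0$ for all $j$. Every false literal has value at most $-t/3$, and some clause contains only false literals. □

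A linear follower can evaluate a circuit, even if all of its rows are perturbed. The proof is given in Appendix A.

**Lemma 4.** *Given a circuit and a rational $\zeta\in(0,1]$, one can construct in polynomial time numbers $\omega_j>0$ and a linear lower level in $y\in\mathbb R^s$ as follows. Its feasible sets are uniformly bounded for bounded $x$ and $\varepsilon^l$. For $|x|\le6$ and $\|\varepsilon^l\|\le1$, it has a unique solution $y(x,\varepsilon^l)$. With $\alpha:=-(\varepsilon^l_1,\varepsilon^l_2)$, this solution satisfies*

$$
|y_j(x,\varepsilon^l)/\omega_j-g_j(\alpha,x)|\le\zeta\|\varepsilon^l\|\quad\text{for all }j,\tag{7}
$$

$$
\|y(x,\varepsilon^l)-y(0,0)\|\le\tfrac1{99}|x|+\tfrac{300}{99}\|\varepsilon^l\|.\tag{8}
$$

*The left-hand side of (7) is zero if only the first two rows are perturbed.*

**Theorem 1.** *From a QSAT sentence $Q$ and an integer $L\ge1$ given in unary, one can construct in polynomial time a stably feasible Problem (1) with $B=0$, one leader variable, and a unique solution, such that the following holds.*

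(a) *If $Q$ is true, then (3) holds for $K=\mathbb R^{m+\ell}$ with $\kappa=4$ and $\eta=1$.*

(b) *If $Q$ is false, then there is an $h$ with $\|h\|\le1$ such that $\operatorname{dist}(z,\mathcal S(0))\ge2^Lt$ for all $0<t\le2^{-L}$ and all $z\in\mathcal S(th)$.*

*Proof.* Apply Lemma 4 with $\zeta=2^{-L-3}$ to a circuit whose last gate is

$$
\Phi(\alpha,x):=\min\{\psi(\alpha,x),\ \tau/4+|x-2^L\tau|\}\ge0.
$$

The leader minimizes $y_s$ subject to $-5\le x\le5$. For $\|\varepsilon\|\le1$, the perturbed interval contains $[-4,4]$ and is contained in $[-6,6]$, so the problem is feasible. Considering the two terms of $\Phi$ separately gives

$$
|x|\le\tau+2^{L+2}\Phi(\alpha,x).\tag{9}
$$

Since $\Phi(0,0)=0$, it follows that $\mathcal S(0)=\{(0,y(0,0))\}$.

Let $Q$ be true and $\|\varepsilon\|\le1$. Then $\Phi(\alpha,\cdot)$ vanishes at a point of $[-\tau,\tau]\subseteq[-2,2]$. By (7), every optimal $x$ satisfies $\Phi(\alpha,x)\le2\zeta\|\varepsilon\|$. Now (9) yields $|x|\le3\|\varepsilon\|$, and (8) proves (a).

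If $Q$ is false, let $h$ have the entries $\bar\alpha_1,\bar\alpha_2$ in the first two lower-level rows and zeros elsewhere. For $\varepsilon=th$, the circuit is evaluated exactly, and $\psi\ge t/3>t/4$. Thus, $x=2^Lt$ is the only optimal decision. □

Taking $L$ larger than the length of $Q$ gives the following consequence.

**Corollary 1.** *There is a $\delta>0$ such that it is $\Pi_2^p$-hard to approximate the calmness modulus of Problem (1) with $B=0$ within a factor of $2^{N^\delta}$, where $N$ is the encoding length.*

## 4. Linear Bilevel Problems with Coupling Constraints

We now allow $B\ne0$. We first derive the exact criterion and then show where its range ends.

### 4.1. Stably Feasible Problems

Define the *strict value*

$$
v^{\mathrm{str}}:=\inf\{F(z):z\in\mathcal F_0,\ Ax+By>a\},
$$

where the inequality is strict in every row. If the problem is stably feasible, there is a point $z^\circ$ whose slacks

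$$
\sigma^u:=Ax^\circ+By^\circ-a,\qquad\sigma^l:=Cx^\circ+Dy^\circ-b
$$

are all positive. This point need not be bilevel feasible and can be found by linear programming.

**Theorem 2.** *If Problem (1) is stably feasible, then*

$$
\limsup_{\varepsilon\to0}v(\varepsilon)=v^+(-\mathbf 1,0)=v^+(0,\sigma^l)=v^{\mathrm{str}}<\infty.
$$

*Consequently, calmness, $K^u_-$-calmness, and $K^l_+$-calmness are each equivalent to $v^{\mathrm{str}}=v(0)$.*

*Proof.* For small $t>0$, the set $\mathcal F_{(-t\mathbf 1,0)}$ is nonempty, and its points are admissible in the definition of $v^{\mathrm{str}}$. Hence, $v^{\mathrm{str}}\le v^+(-\mathbf 1,0)<\infty$.

Next, let $z\in\mathcal S(0,t\sigma^l)$ and $z':=(z+tz^\circ)/(1+t)$. Then

$$
Cx'+Dy'-b=\frac{Cx+Dy-b+t\sigma^l}{1+t},\qquad Ax'+By'-a\ge\frac{t\sigma^u}{1+t}>0.
$$

So $z'$ is feasible for the unperturbed lower level, with the same active rows that $z$ has in the perturbed one. A feasible response is optimal exactly if $e$ lies in the cone of the active rows of $D$. Therefore, $z'\in\mathcal F_0$ and

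$$
v^{\mathrm{str}}\le F(z')=\frac{v(0,t\sigma^l)+tF(z^\circ)}{1+t}.
$$

Letting $t\downarrow0$ gives $v^{\mathrm{str}}\le v^+(0,\sigma^l)$.

It remains to prove $\limsup_{\varepsilon\to0}v(\varepsilon)\le v^{\mathrm{str}}$. Let $z\in\mathcal F_0$ satisfy the upper-level constraints strictly. For small $\varepsilon$, put $\lambda:=\|\varepsilon\|/\min_i\sigma^l_i$. The point $(1-\lambda)z+\lambda z^\circ$ satisfies the perturbed lower-level inequalities. Call its leader part $x_\varepsilon$.

The solution set of a linear program is Lipschitz continuous in the right-hand side wherever it is nonempty (Schrijver 1986, Theorem 10.5). Since the lower level is dual feasible, there is thus a $y_\varepsilon\in T_{\varepsilon^l}(x_\varepsilon)$ with $(x_\varepsilon,y_\varepsilon)=z+O(\|\varepsilon\|)$. By strictness, this point belongs to $\mathcal F_\varepsilon$ for small $\varepsilon$. Hence, $\limsup v(\varepsilon)\le F(z)$.

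The last claim follows from Lemma 1, because $(-\mathbf 1,0)\in K^u_-$ and $(0,\sigma^l)\in K^l_+$. □

The next two reductions use a follower who minimizes $\sum_iy_i$ subject to

$$
y_i\ge x_i,\qquad y_i\ge-x_i,\qquad y_i\le20.\tag{10}
$$

Whenever the perturbed lower level is feasible, its solution is unique, and $y_i$ differs from $|x_i|$ by at most $\|\varepsilon\|$.

For a clause $\Gamma$, let $s_\Gamma(x)$ be the sum of its four literals, where a positive literal contributes $x_i$ and a negative one contributes $-x_i$. Suppose that $9\le|x_i|\le10$ for all $i$. Then

$$
s_\Gamma(x)\ge-21\ \text{ if }\operatorname{sign}(x)\text{ satisfies }\Gamma,\qquad s_\Gamma(x)\le-36\ \text{ otherwise}.\tag{11}
$$

The second bound only needs $|x_i|\ge9$.

**Theorem 3.** *For stably feasible instances of Problem (1), deciding calmness, $K^u_-$-calmness, or $K^l_+$-calmness is $\Delta_2^p$-complete.*

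*Proof.* Membership follows from Theorem 2 and Lemma 2(a). Given a LEXSAT instance with $N$ variables, use the follower (10) and the upper level

$$
\min\ -\sum_{i=1}^N2^{N-i}x_i\quad\text{s.t.}\quad y_i\ge9,\ \ |x_i|\le10\ \ \forall i,\qquad s_\Gamma(x)\ge-25\ \ \forall\Gamma,\qquad x_k\ge-9.
$$

By (11), the feasible $x$ form a union of boxes, one for each satisfying assignment. On each box, the optimum has $x_i=10$ for true and $x_i=-9$ for false variables. The unique best box is thus that of the lexicographically largest assignment.

Points satisfying all upper-level constraints strictly are dense in the boxes in which variable $k$ is true. The other boxes contain no such point, since $x_k=-9$ there. A box of the first kind exists, and its center stays feasible under small perturbations. So the problem is stably feasible, and $v^{\mathrm{str}}=v(0)$ holds exactly for yes-instances. □

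### 4.2. General Problems and Lower-Level Restrictions

Theorem 2 assumes stable feasibility and omits $K^l_-$. We show that neither limitation can be removed from Theorem 3 unless $\Delta_2^p=\Pi_2^p$.

**Theorem 4.** *For each $K\in\{\mathbb R^{m+\ell},K^u_-,K^l_+,K^l_-\}$, deciding $K$-calmness of Problem (1) is $\Pi_2^p$-complete. This holds even if all data are integers of absolute value at most $25$ and the lower level splits into one-dimensional problems with unique solutions. For $K=K^l_-$, one may in addition require stable feasibility.*

*Proof.* Membership is Lemma 2(b). Consider a QSAT sentence $Q$ with universal variables $1,\dots,n$ and existential variables $n+1,\dots,N$.

The leader chooses $x_0,\dots,x_N$. The follower chooses $y_0,\dots,y_N$ subject to (10), as well as $p_i,q_i\in[0,1]$ for $i\in[n]$, and minimizes the sum of all these variables. Abbreviate $r:=y_0-x_0$. For a fixed $\theta\in\{0,1\}$, the leader minimizes $r$ subject to

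$$
y_i\ge9,\qquad|x_i|\le10\qquad\text{for }i=0\text{ and }i>n,\tag{12}
$$

$$
y_i+\theta r\ge9,\qquad|x_i-p_i+q_i|\le9\qquad\text{for }i\in[n],\tag{13}
$$

$$
s_\Gamma(x)+r\ge-25\qquad\text{for all clauses }\Gamma.\tag{14}
$$

The set $P_0$ is bounded, and $r\ge0$ holds on it. A satisfying assignment $(u,w)$ gives the feasible decision $x=9(1,u,w)$ with $r=0$. Hence, $v(0)=0$.

For $\theta=1$, the problem is stably feasible. Indeed, take $x_0=-9.5$, $x_i=0$ for $i\in[n]$, and $x_i=9.5$ for $i>n$. With the follower's response, all of (12)–(14) are strict.

*Suppose that $Q$ is false.* Fix a $u$ for which $\phi(u,\cdot)$ is unsatisfiable. For small $t>0$, apply one of the following perturbations to all $i\in[n]$.

- In $K^u_-$: replace $-u_i(x_i-p_i+q_i)\le9$ by $-u_i(x_i-p_i+q_i)\le9-t$.
- In $K^l_+$: replace $y_i\ge-u_ix_i$ by $y_i\ge-u_ix_i-t$.
- In $K^l_-$: require $p_i\ge t$ if $u_i=1$, and $q_i\ge t$ if $u_i=-1$.

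In all cases $y_0=|x_0|$, so (12) gives $r=0$ or $r\ge18$. Assume $r=0$. In the first and third case, (13) gives $|x_i|\ge9$ and $u_ix_i\ge-9+t$. In the second case, it gives $|x_i|\le9$ and $\max\{u_ix_i,-u_ix_i-t\}\ge9$. Either way, $u_ix_i\ge9$ for all $i\in[n]$. By (11) and the choice of $u$, this contradicts (14).

On the other hand, $x=9(-1,u,\mathbf 1)$ is feasible with $r=18$. Each of the three cones thus contains an $h$ with $v^+(h)=18$. By Lemma 1, the problem is not $K$-calm for any of the four cones and either value of $\theta$.

*Suppose that $Q$ is true.* Let first $\theta=0$, and let $\varepsilon\in\mathcal E$ be small, with arbitrary signs. Take any point of $\mathcal F_\varepsilon$. By (13), its coordinates $x_1,\dots,x_n$ have absolute values within $3\|\varepsilon\|$ of $9$. Let $u$ be their sign vector, and choose $w$ such that $\phi(u,w)$ holds.

Keep $x_1,\dots,x_n$, set $x_0=9.5$, and set the existential coordinates to $9.5w$. Since the follower is separable, (13) is unaffected. Constraints (12) and (14) hold with a fixed margin, and $r\le\|\varepsilon\|$. Hence, $v(\varepsilon)\le\|\varepsilon\|$, and the problem is calm by Lemma 1.

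Finally, let $\theta=1$ and let $\varepsilon\in K^l_-$ be small. Now $y_i\ge|x_i|$ and $r\ge0$ hold, and the response $(p,q)$ does not depend on $x$. For $i\in[n]$, choose $x_i=9$ if $p_i\ge q_i$, and $x_i=-9$ otherwise. Then (13) holds. Completing $x$ as before gives $v(\varepsilon)\le\|\varepsilon\|$, so the problem is $K^l_-$-calm. □

### 4.3. Few Perturbed Constraints

The last reduction perturbs one row for each universal variable. If the perturbed rows are prescribed, two suffice.

**Theorem 5.** (a) *If only one given right-hand side of Problem (1) may be perturbed, deciding $K$-calmness is $\Delta_2^p$-complete.*

(b) *If only two given right-hand sides may be perturbed, it is $\Pi_2^p$-complete. This holds even with one leader variable, one coupling constraint, a unique unperturbed solution, and any prescribed signs of the two perturbations.*

*Both statements also hold for stably feasible instances.*

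*Proof.* (a) The cone consists of at most two rays, so Lemmas 1 and 2(a) give membership. In the instance of Theorem 3, tightening $x_k\ge-9$ slightly removes exactly the boxes in which variable $k$ is false. Relaxing this row does not increase $v$. This proves hardness.

(b) Membership is Lemma 2(b). Apply Lemma 4 with $\zeta=1$ to a circuit containing the gates

$$
g_3=|x|,\qquad g_s=\min\{\psi(\alpha,x),\ |x-3|-1\}.
$$

The leader minimizes $y_3$ subject to $-5\le x\le5$ and the coupling constraint $y_s\le0$. The unique unperturbed solution has $x=0$ and value $0$. By (7), the decision $x=3$ is feasible for all small $\varepsilon$.

Let only the first two lower-level rows be perturbed, so that the circuit is evaluated exactly. If $Q$ is true, Lemma 3 gives $v(\varepsilon)\le\omega_3\tau$ for small $\varepsilon$, which implies $K$-calmness. If $Q$ is false, let $h$ have the entries $\pm\bar\alpha_1,\pm\bar\alpha_2$ with the prescribed signs. For small $t>0$, the coupling constraint at $\varepsilon=th$ reduces to $x\in[2,4]$. Hence, $v^+(h)=2\omega_3>0$, and $K$-calmness fails. □

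## 5. Pricing Problems

We turn to Problem (2). Let $X:=\{x:Ax\ge a\}$ and define the *pessimistic value*

$$
v^{\mathrm{pes}}:=\inf_{x\in X}\ \max_{y\in T_0(x)}\ -x^\top y_1.
$$

For $t\ge0$, the perturbation $\varepsilon=(-ta,0)$ replaces $X$ by $(1+t)X$, so it belongs to $\mathcal E$. We show that this direction is always the worst.

**Theorem 6.** *For Problem (2),*

$$
\limsup_{\mathcal E\ni\varepsilon\to0}v(\varepsilon)=v^+(-a,0)=v^{\mathrm{pes}}.
$$

*Consequently, the problem is calm if and only if $v^{\mathrm{pes}}=v(0)$.*

*Proof.* Let $x\in X$ and let $\varepsilon_k\to0$ in $\mathcal E$. By Hoffman's bound, there are $x_k\to x$ with $Ax_k\ge a-\varepsilon_k^u$. The follower's feasible set is a nonempty polytope that does not depend on the prices, so we can choose responses $y^k\in T_{\varepsilon_k^l}(x_k)$. They are bounded. Since $\varepsilon\mapsto\mathcal F_\varepsilon$ has a closed graph, their cluster points lie in $T_0(x)$. Thus,

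$$
\limsup_{k\to\infty}v(\varepsilon_k)\le\max_{y\in T_0(x)}-x^\top y_1.
$$

Taking the infimum over $x$ shows that the upper limit in the theorem is at most $v^{\mathrm{pes}}$.

Conversely, let $t>0$ and write a point of $\mathcal S(-ta,0)$ as $((1+t)x,y)$ with $x\in X$. For every $y'\in T_0(x)$, we have

$$
f((1+t)x,y)\le f((1+t)x,y'),\qquad f(x,y')\le f(x,y).
$$

Adding these inequalities gives $t\,x^\top y_1\le t\,x^\top y_1'$. Therefore,

$$
v^{\mathrm{pes}}\le\max_{y'\in T_0(x)}-x^\top y_1'\le-x^\top y_1=\frac{v(-ta,0)}{1+t}.
$$

Letting $t\downarrow0$ proves $v^{\mathrm{pes}}\le v^+(-a,0)$. Lemma 1 gives the last claim. □

In Example 9 of Lefebvre et al. (2026), the optimistic value is $-1$ and the pessimistic value is $0$. This is precisely the jump observed there. The next result shows that the positive lower bound on the price is essential in that example.

**Corollary 2.** *If $0\in X$, then Problem (2) is calm under arbitrary perturbations of both levels.*

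*Proof.* By convexity, $X\subseteq(1+t)X$. Hence, $v^+(-a,0)\le v(0)$. □

**Theorem 7.** *Deciding calmness or $K^u_-$-calmness of Problem (2) is $\Delta_2^p$-complete. Hardness holds even if the upper-level constraints are only bounds on the prices.*

*Proof.* For calmness, membership follows from Theorem 6 and Lemma 2(a). For $K^u_-$, compute the set $J$ of upper-level rows that are not active on all of $X$, and let $\mathbf 1_J$ be its indicator vector. Every $\varepsilon\in\mathcal E\cap K^u_-$ vanishes outside $J$. If it is small, then

$$
v(\varepsilon)\le v(-\|\varepsilon\|\mathbf 1_J,0)<\infty,
$$

because a relative interior point of $X$ satisfies all rows in $J$ strictly. So $K^u_-$-calmness is equivalent to $v^+(-\mathbf 1_J,0)=v(0)$, and Lemma 2(a) applies again.

For hardness, take a LEXSAT instance with $N$ variables and build the usual graph $(V,E)$. It has two adjacent literal vertices for each variable and a clique of four literal occurrences for each clause. Each occurrence is adjacent to the vertex of the opposite literal.

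Give every vertex the weight $2^N$, and add $2^{N-i}$ for the vertex of the $i$th positive literal. Call the weight vector $\mu$. The maximum-weight independent sets meet every pair and every clique, and they encode the lexicographically largest satisfying assignment. Let $k$ also denote the vertex of the $k$th positive literal. It belongs to all of these sets for a yes-instance, and to none of them otherwise.

Introduce a product with price $x_i\in[0,3]$ for each vertex $i$, but require $x_k\in[1,3]$. Set $M:=8\mu(V)$. We use customers given by triples (bundle, budget, demand):

- $(\{i\},1,M)$ and $(\{i\},2,M+\mu_i)$ for each $i\in V$;
- $(\{i,j\},2,M)$ and $(\{i,j\},3,2M)$ for each $ij\in E$.

For each customer, the follower chooses a quantity between zero and the demand, at a unit cost equal to the bundle price minus the budget. This is of the form (2), where $y_2$ collects the quantities and $y_1$ collects the total sales of the products. The optimistic revenue is

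$$
R(x)=M\sum_{i\in V}\rho(x_i)+M\sum_{ij\in E}\tilde\rho(x_i+x_j)+\sum_{i:\,x_i\le2}\mu_ix_i,
$$

where $\rho(\xi)=\xi(\mathbb 1_{\xi\le1}+\mathbb 1_{\xi\le2})$ and $\tilde\rho(\xi)=\xi(\mathbb 1_{\xi\le2}+2\cdot\mathbb 1_{\xi\le3})$. On $[0,3]$, we have $\rho(\xi)\le2-\operatorname{dist}(\xi,\{1,2\})$. Moreover, $\tilde\rho\le6$, with equality at $2$ and $3$.

Put $R_0:=M(2|V|+6|E|)$. An independent set $U$ gives the revenue

$$
R(\mathbf 1+\mathbf 1_U)=R_0+\mu(V)+\mu(U).
$$

Let $R^*$ be the largest of these values.

For any $x\in X$, let $\hat x=\mathbf 1+\mathbf 1_U$ be a nearest point of $\{1,2\}^V$, and let $\delta:=\|x-\hat x\|_1$. If $U$ is independent, then

$$
R(x)\le R(\hat x)-(M-\mu(V))\delta.
$$

Otherwise, $U$ contains an edge $ij$, and either $x_i+x_j>3$ or $\delta\ge1$. In both cases, $R(x)\le R_0-M+3\mu(V)<R_0$. Hence, $v(0)=-R^*$. Moreover, $R(x)\le R^*-1$ unless $U$ is a maximum-weight independent set.

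For a yes-instance, an optimal price vector in $\{1,2\}^V$ has $x_k=2$ and thus lies in the interior of $X$. It belongs to $(1+t)X$ for small $t$, so the problem is calm by Theorem 6.

For a no-instance, consider any $x\in X$ with $x_k>1$. If the associated $U$ is a maximum-weight independent set, then $k\notin U$. This gives $1<x_k\le3/2$ and $\rho(x_k)\le3/2$, so that $R(x)\le R_0-M/2+3\mu(V)<R_0$. Thus, $R(x)\le R^*-1$ in all cases. Tightening $x_k\ge1$ therefore raises $v$ by at least $1$, and the problem is not $K^u_-$-calm. □

## 6. Conclusion

We gave exact criteria for calmness of pricing problems (Theorem 6) and of stably feasible linear bilevel problems (Theorem 2). Each compares two values, and each is decided by one explicit perturbation direction. For general linear bilevel problems, calmness is $\Pi_2^p$-complete (Theorems 4 and 5), so no criterion of the same computational cost exists unless the polynomial hierarchy collapses. Excluding coupling constraints guarantees calmness, but estimating the modulus remains $\Pi_2^p$-hard (Theorem 1).

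We have not treated nonlinear lower levels. Moreover, stable feasibility excludes equations written as pairs of inequalities. A natural next case is that of problems with upper-level equations that remain feasible under all small lower-level perturbations. We do not know the complexity of deciding calmness under these perturbations.

## Appendix A. Evaluating Circuits by Linear Optimization Problems

*Proof of Lemma 4.* We write $\varepsilon$ for $\varepsilon^l$. Let the integer $M\ge1$ bound the absolute values of all coefficients and constant terms of the circuit. Set

$$
\gamma:=100Ms,\qquad\Lambda:=2s\gamma^s/\zeta,\qquad\omega_1=\omega_2:=1,\qquad\omega_j:=\gamma^{-j}\ \text{ for }j\ge3.
$$

The follower minimizes $\sum_jy_j$. Its first two rows are $y_1\ge0$ and $y_2\ge0$. For $j\ge3$ and each of the two affine functions $l$ that define $g_j$, we add the row

$$
\Lambda y_j\ge\Lambda\,\omega_j\,l(x,y_1/\omega_1,\dots,y_{j-1}/\omega_{j-1}).
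$$

Finally, we add $y_j\le5$ for all $j$. Boundedness follows by induction on $j$.

Apart from the upper bounds, the perturbed constraints read $y\ge H(x,y,\varepsilon)$, where $H_j$ depends on $y$ only through $y_1,\dots,y_{j-1}$. The coefficients of $x$ and $y$ and the constant terms in $H$ have absolute value at most $M/\gamma=1/(100s)$. Therefore, $\|H(0,0,0)\|_1\le1/100$ and

$$
\begin{aligned}
\|H(x,y,\varepsilon)-H(x',y',\varepsilon')\|_1\le{}&\frac{|x-x'|+\|y-y'\|_1}{100}\\
&+|\varepsilon_1-\varepsilon_1'|+|\varepsilon_2-\varepsilon_2'|+\frac s\Lambda\|\varepsilon-\varepsilon'\|.
\end{aligned}\tag{15}
$$

The triangular system $\bar y=H(x,\bar y,\varepsilon)$ has a unique solution. For $|x|\le6$ and $\|\varepsilon\|\le1$, Inequality (15) gives $0.99\|\bar y\|_1\le0.07+3$. So $\|\bar y\|_1<4$, and $\bar y$ satisfies the perturbed upper bounds.

Let $y$ be any feasible point, with slack $\sigma:=y-H(x,y,\varepsilon)\ge0$. By (15), we have $\|y-\bar y-\sigma\|_1\le0.01\|y-\bar y\|_1$. Hence,

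$$
\sum_j(y_j-\bar y_j)\ge\|\sigma\|_1-0.01\|y-\bar y\|_1\ge0.98\|y-\bar y\|_1.
$$

Thus, $y(x,\varepsilon)=\bar y$ is the unique optimal solution. Applying (15) to this solution and to $y(0,0)$ gives (8).

Finally, let $\varepsilon'$ agree with $\varepsilon$ in the first two rows and vanish elsewhere. Induction on $j$ shows that $y_j(x,\varepsilon')=\omega_jg_j(\alpha,x)$. By (15),

$$
\|y(x,\varepsilon)-y(x,\varepsilon')\|_1\le\frac{2s}{\Lambda}\|\varepsilon\|=\zeta\gamma^{-s}\|\varepsilon\|.
$$

Since $\omega_j\ge\gamma^{-s}$, this proves (7). □
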